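# Canonical Vertex Colouring of Minor-Free Graphs in Single-Exponential Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Colouring schemes that are more expressive than colour refinement usually pay for it in the exponent of their running time. We show that on graphs with an excluded minor, full expressivity is available at a fixed exponent and with single-exponential dependence on the minor. We give a deterministic algorithm that canonically labels an $n$-vertex $K_h$-minor-free graph in time $2^{h^{O(1)}}n^{O(1)}$. The previous fixed-parameter algorithm, due to Lokshtanov, Pilipczuk, Pilipczuk and Saurabh, takes time $f(h)n^{O(1)}$ and provides no computable bound on $f$. Our main tool is a rigidity theorem: a few root vertices, chosen in an isomorphism-invariant way, suffice for colour refinement to break up any given highly connected region.

## 1 Introduction

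Message-passing neural networks distinguish no more graphs than colour refinement, or 1-WL (Xu et al., 2019; Morris et al., 2019). The $k$-dimensional Weisfeiler–Leman tests are stronger, but they operate on $n^k$ tuples. Li, Kim and Wang (2023) looked for a cheaper route. Their *local vertex colouring* starts a graph search at a root and refines colours along the search. This exposes structure that 1-WL misses, but leaves some non-isomorphic graphs undistinguished.

The question behind this work is whether expressivity has to be paid for in the exponent of $n$. Its strongest form asks for a *complete* colouring at a fixed exponent. On all graphs, that would put graph isomorphism in polynomial time. For $K_h$-minor-free graphs, Lokshtanov et al. (2022a,b) proved that a fixed exponent is possible, but without a computable bound on the dependence on $h$. We prove the following.

**Theorem 1.1.** *There is a deterministic algorithm that, given $h$ and a vertex-coloured $K_h$-minor-free graph on $n$ vertices, computes a canonical labelling in time $2^{h^{O(1)}}n^{O(1)}$. Both hidden constants are absolute.*

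Here *canonical* means that isomorphic inputs are relabelled to the same graph. Our contributions are as follows.

- We give, to our knowledge, the first fixed-parameter isomorphism test for excluded minors with a computable parameter dependence. It runs in polynomial time for $h\le(\log n)^{\varepsilon}$, for some absolute $\varepsilon>0$.
- We prove a rigidity theorem for colour refinement with few roots (Theorem 4.7).
- We reduce canonical labelling to this theorem by a search through connected components (Section 5).
- We obtain vertex colours that are complete on every proper minor-closed class (Corollary 5.4).

Proofs are in the appendix.

## 2 Related Work

**Isomorphism with excluded minors.** Ponomarenko (1991) gave an $n^{f(h)}$ isomorphism test. Grohe (2017) showed that a Weisfeiler–Leman test of dimension depending only on $h$ suffices. Grohe, Neuen and Wiebking (2023) reached time $n^{\mathrm{polylog}\,h}$, which remains the better bound when $h$ is large compared with $n$.

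**Fixed-parameter algorithms.** Bounds of the form $2^{\mathrm{poly}(k)}n^{O(1)}$ were known for treewidth $k$ (Lokshtanov et al., 2017). They were also known for $K_{3,k}$-minor-free graphs, and hence for Euler genus (Neuen, 2021). Theorem 1.1 extends this form of bound to every excluded minor.

**Earlier ideas used here.** We borrow the following.

- Splitting a highly connected graph into a rigid part and a part of small treewidth is the strategy of Lokshtanov et al. (2022b).
- The improved graph and Rules 1 and 2 in the proof of Lemma 5.2 follow Lokshtanov et al. (2017).
- Individualising small colour classes, and Lemma 4.2(b), come from Grohe, Neuen and Wiebking (2023). Lemma 4.2(a) is a relative of a lemma of Neuen (2021).
- Lemma 4.3 is a version of a theorem of Marx, Seymour and Wollan (2017).
- Lemma A.3 is a version of the flat transactions of Kawarabayashi, Thomas and Wollan (2020).
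- We uncross minimum separations as in Grohe and Schweitzer (2016), and use labelling cosets as in Babai and Luks (1983).

## 3 Preliminaries

Graphs are finite and simple, and $h\ge5$. We write $N(U)$ for the set of neighbours of $U$ outside $U$, and $N[U]=U\cup N(U)$. In a hypothesis, "size $\mathrm{poly}(h,k)$" means at least a suitable fixed polynomial in $h$ and $k$. We often use that $K_{h,h}$ has a $K_h$ minor. A construction is *equivariant* if it commutes with isomorphisms.

**Linked sets.** A *separation* $(A,B)$ has $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. A set $W$ is *$\lambda$-linked* if every separation satisfies
$$\min(|W\cap A|,|W\cap B|)\le\lambda|A\cap B|.$$
It is *$m$-inseparable* if deleting fewer than $m$ vertices always leaves a component with more than $2|W|/3$ vertices of $W$. The following facts are elementary.

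- **(L1)** Subsets of a $\lambda$-linked set are $\lambda$-linked. Any two subsets $I,J$ are joined by at least $\min(|I|,|J|)/\lambda$ disjoint paths.
- **(L2)** If $T$ is joined to a $\lambda$-linked set by $|T|$ disjoint paths, then $T$ is $(\lambda+1)$-linked.
- **(L3)** If $W$ is not $m$-inseparable, some separation of order below $m$ has at least $|W|/3$ vertices of $W$ on each side. So a $\lambda$-linked set of size at least $3\lambda m$ is $m$-inseparable.

**Colour refinement.** A vertex partition is *equitable* if, for all classes $y,z$, all vertices of $y$ have equally many neighbours in $z$. A vertex is *fixed* if its class is a singleton, and *free* otherwise. We identify a fixed vertex with its class. A set is *closed* if it is a union of classes, and *solid* if it is also connected.

The *quotient* $Q$ has the classes as vertices, and two are adjacent if an edge joins them. The *preimage* of a subgraph of $Q$ consists of the vertices and edges lying above it.

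A path in $Q$ lifts to a path starting at any vertex of its first class. Hence a connected set of classes that includes a singleton has a solid union. If one vertex of a class has a neighbour in a closed set, then all do. Equitability survives deleting a closed set, passing to a preimage, and contracting a solid set.

Given a tuple $X$ of *roots*, give each root its own colour and run colour refinement. The result is equitable, and $S(X)$ denotes its set of fixed vertices. Refinement orders the classes equivariantly. Therefore **every deterministic computation on the ordered quotient and the class sizes is equivariant.**

**Grids.** A *$k$-grid* $\Gamma$, or grid of order $k$, is a minor model of the $k\times k$ grid with branch sets $B_{ij}$. Rows and columns are unions of branch sets. A *subgrid* uses consecutive rows and columns.

The grid is *solid* if all its branch sets are solid. It is *rooted at* $X$ if each branch set of its first row meets $X$.

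For $m\le k$, a set $T$ is *$m$-attached* to $\Gamma$ if, after deleting any fewer than $m$ vertices, some path joins $T$ to an intact row. It is then $m$-attached to every subgrid of order at least $m$.

The *boundary* $\partial\Gamma$ is the union of the first and last rows and columns. The other branch sets are *inner*, and $B_{ij}$ is *deep* if $5\le i,j\le k-4$. The *interior* of $\Gamma$ is the component of $G-\partial\Gamma$ containing the inner branch sets.

Let $G^\circ$ consist of the interior, the cycle obtained by contracting each boundary branch set to a vertex, and the edges between the two. We call $\Gamma$ *flat* if $G^\circ$ has no two disjoint paths joining the two pairs of opposite corners.

We use two results from graph minor theory. Both are stated for walls in their sources, and Appendix A.1 gives the translation.

**Theorem 3.1** (Thilikos and Wiederrecht, 2026, Theorem 4.2; building on Chekuri and Chuzhoy, 2016). *Given a $\mathrm{poly}(k)$-inseparable set $X$, one can compute in time $2^{\mathrm{poly}(k,|X|)}n^{O(1)}$ a $k$-grid to which $X$ is $k$-attached.*

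**Theorem 3.2** (Kawarabayashi, Thomas and Wollan, 2018, Theorem 1.5). *Let $\alpha=12288h^{24}$. For every grid of order $\mathrm{poly}(h,k)$ in a $K_h$-minor-free graph $G$, there are a set $A$ of at most $\alpha$ vertices and a $k$-subgrid that avoids $A$ and is flat in $G-A$.*

## 4 Rooted Vertex Colouring

In this section, graphs carry an equitable partition. The guiding observation is that a connected set of non-singleton classes can be traversed twice by disjoint paths. Free vertices therefore allow paths to cross, which a flat grid forbids.

### 4.1 Lifting from the Quotient

A family of paths is *increasing* if, for some linear order of the classes, each path visits classes in strictly increasing order.

**Lemma 4.1.**

*(a) Suppose $m$ directed paths in $Q$ use each class $z$ at most $|z|$ times. Then $G$ has $m$ disjoint paths that follow their arcs from their first classes to their last classes. If the given paths start at fixed vertices and end in a common class, these fixed vertices are 2-linked in the preimage of the union of the paths.*

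*(b) If two disjoint closed sets are joined by $m$ disjoint paths, they are joined by an increasing family of $m$ disjoint paths.*

**Lemma 4.2.** *Let $T$ be a subtree of $Q$.*

*(a) If $T$ has no singleton class, its preimage contains two disjoint connected subgraphs that each meet every class of $T$.*

*(b) If $T$ has at most $h$ leaves and all its classes have size at least $2h^2$, there are $h$ such subgraphs.*

### 4.2 Colouring in Grids

**Lemma 4.3.** *Let $T$ be $2k$-attached to a grid of order $2k^2+k$. In polynomial time one can find a $k$-subgrid and $k$ disjoint paths from $T$ to distinct branch sets of its first row, each meeting the subgrid only in its last vertex.*

In particular, Theorem 3.1 can deliver a grid rooted at $X$.

**Lemma 4.4.** *Let $\Gamma$ be flat and solid, and let $z$ be a non-singleton class in a deep branch set. Let $D$ be the set of vertices reachable from $z$ by paths of free vertices. Then at most three vertices outside $D$ separate $D$ from $\partial\Gamma$.*

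### 4.3 Colouring Next to a Grid

Let $X=(x_1,\dots,x_k)$ be distinct fixed vertices of a graph $F$. Form $F^+$ by adding a new $k\times k$ grid graph and joining its $i$-th first-row vertex to $x_i$. The new vertices are singleton classes. We call $(F,X)$ *bordered* if $F^+$ is $K_h$-minor-free. This property passes to subtuples of $X$ and to preimages containing them.

**Lemma 4.5.** *There is $n_0=\mathrm{poly}(h)$ such that every bordered pair $(F,X)$, with quotient $Q$, satisfies the following.*

*(a) Every $n_0$-grid in $Q$ to which $X$ is $n_0$-attached contains a singleton class.*

*(b) If $X$ is 3-linked in $F$ and has size $\mathrm{poly}(h,m)$, then $X$ is $m$-inseparable in $Q$.*

So if $X$ is 3-linked and has size $\mathrm{poly}(h,r)$, Theorem 3.1 finds an $rn_0$-grid in $Q$ rooted at $X$. Each $n_0\times n_0$ block contains a singleton. Merging each block into one branch set gives a solid $r$-grid in $F$ rooted at $X$. We call this *coarsening*.

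**Lemma 4.6.** *There is $b_0=\mathrm{poly}(h)$ such that the following holds for every bordered pair $(F,X)$. No set of $b_0$ free vertices is both 1-linked in the subgraph induced by the free vertices and joined to $X$ by $b_0$ disjoint paths in $F$.*

### 4.4 Choosing the Roots

**Theorem 4.7 (Rigidity).** *There are $w_0,b=\mathrm{poly}(h)$ with the following property. Let $W$ be an ordered 1-linked set of at least $w_0$ vertices in a $K_h$-minor-free graph $G$. In time $2^{\mathrm{poly}(h,|W|)}n^{O(1)}$ one can compute an equivariant family of at most $2^{\mathrm{poly}(h)}$ tuples extending $W$. At least one tuple $X$ in the family is* good: *every set that is 1-linked in $G-S(X)$ is joined to $W$ by fewer than $b$ disjoint paths in $G$.*

The roots are added in two rounds. The first creates a bordered pair, and with it a solid grid. The second fixes the few vertices that prevent a subgrid from being flat. Lemmas 4.4 and 4.6 then show that the tuple is good.

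## 5 Search Guided Canonical Labelling

A *territory* is a nonempty connected vertex set. Given a set $C$ and a linear order on $N(C)$, a bijection $\pi:C\to\{1,\dots,|C|\}$ has a *code*. The code lists the input colours in $C$, the edges within $C$ and the edges to $N(C)$, in terms of labels and positions.

A *certificate* is a coset $\pi\Delta$, with $\Delta\le\mathrm{Sym}(C)$, whose members all have the same code. We store $\pi$ and generators of $\Delta$. Equivariance refers to the coset and not to its stored form. To *certify* $C$ is to compute a certificate for each order of $N(C)$.

**Lemma 5.1.** *Each of the following yields a certificate for $C$ with a given order of $N(C)$, equivariantly and in polynomial time.*

- ***Choose:** a nonempty family of certificates for $C$ with that order.*
- ***Split:** an ordered set $T\subseteq C$, and certificates for the components of $G[C\setminus T]$ with the inherited orders.*
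- ***Restrict:** a certificate for a superset of $C$, provided $C$ is a territory.*

To split at a small unordered set, we try all its orders and apply Choose.

Let $d=O(h^2)$ be an integer bounding the average degree of $K_h$-minor-free graphs (Thomason, 1984). Put
$$\rho=\max(w_0,4b),\qquad \ell=\rho d+1,\qquad \omega=\rho+\rho^2\ell .$$
A territory $C$ is *hard* if $N(C)$ is 1-linked and $\rho<|N(C)|\le\omega$. A *reduction* of $C$ has two parts:

- a family of pairwise disjoint territories, each a proper subset of $C$ with at most $\omega$ neighbours;
- a procedure that certifies $C$ once these territories are certified.

**Lemma 5.2.** *The components of a $K_h$-minor-free graph can be certified equivariantly in time $2^{\mathrm{poly}(h)}n^{O(1)}$, using $n^{O(1)}$ equivariant reductions of hard territories. Which reductions are requested does not depend on any certificate.*

**Lemma 5.3.** *Every hard territory in a $K_h$-minor-free graph has an equivariant reduction that can be computed and carried out in time $2^{\mathrm{poly}(h)}n^{O(1)}$.*

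**Proof of Theorem 1.1.** Certify the components by Lemmas 5.2 and 5.3, and apply Split with $T=\emptyset$. This gives an equivariant certificate for $V(G)$. Each of its members is a canonical labelling. ∎

Colouring each vertex $v$ by the canonical form of $G$ with $v$ marked gives the following.

**Corollary 5.4.** *In time $2^{h^{O(1)}}n^{O(1)}$ one can colour the vertices of $K_h$-minor-free graphs so that $v\in V(G)$ and $w\in V(H)$ get the same colour exactly when some isomorphism from $G$ to $H$ maps $v$ to $w$.*

Every isomorphism-invariant prediction on these graphs, at vertex or graph level, is therefore a function of these colours.

## 6 Conclusion

On graphs with an excluded minor, rooted colour refinement and a search through components lead to a complete invariant in time $2^{h^{O(1)}}n^{O(1)}$. The result is theoretical: both hidden exponents are large, and we have not optimised them. We leave open whether the dependence on $n$ can be made near-linear.

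## Appendix A: Proofs

### A.1 Flat Grids

**From walls to grids.** The source of Theorem 3.1 produces a $k$-wall whose tangle is a truncation of the tangle of $X$. Thus, after deleting fewer than $k$ vertices, the intact horizontal paths lie in the component holding most of $X$. The wall contracts to the required grid.

For Theorem 3.2, take a wall inside the given grid. The source gives $A$ and a large subwall with outer cycle $O$. The cycle $O$, together with the component of $G-A-O$ containing the centre of the subwall, has no two disjoint paths joining opposite corners.

Choose $k$ consecutive rows and $k$ consecutive columns that avoid $A$ and meet well inside $O$, in a subgrid $\Gamma'$. Prolong them from $\Gamma'$ until they reach $O$. A path in $G-A-\partial\Gamma'$ from an inner branch set to $O$ or to a prolongation would jump over a prolonged boundary row or column. That would give the forbidden paths. So the interior of $\Gamma'$ avoids $O$ and the prolongations. Disjoint paths between opposite corners of $\Gamma'$ would now extend to the forbidden paths, so $\Gamma'$ is flat.

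**Lemma A.1.** *Let $\Gamma$ be flat.*

*(a) If a path internally disjoint from $\Gamma$ joins an inner branch set $B_{ij}$ to $B_{i'j'}$, then $|i-i'|\le1$ and $|j-j'|\le1$.*

*(b) Every subgrid of order at least 3 is flat, and its interior meets $\Gamma$ only in its own inner branch sets. Disjoint subgrids have disjoint interiors.*

*(c) If $\Gamma$ is solid, so is its interior.*

*Proof.* (a) Suppose not. By symmetry, $i'\le i-2$ and $j'$ is not the last column. Extend the path up column $j'$ and along the top row to the top-left corner. Extend it down column $j$ and along the bottom row to the bottom-right corner. The other two corners are joined disjointly through the side columns and row $i-1$, a contradiction.

(b) The claims about interiors follow from (a). Disjoint paths between opposite corners of a subgrid extend along its side columns, and then along the top and bottom rows, to opposite corners of $\Gamma$.

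(c) Walks avoiding the closed set $\partial\Gamma$ can be copied class by class. So if one vertex of a class reaches an inner branch set, all do. ∎

**Lemma A.2.** *Let $\Gamma$ be a solid grid of order $\mathrm{poly}(h,k,t)$ in a $K_h$-minor-free graph $G$, with $k\ge3$. There are a union $\bar A$ of at most $\alpha$ classes and a subgrid $\Gamma_0$, flat in $G-\bar A$, that contains $t$ disjoint $k$-subgrids, called* windows. *Their interiors in $G-\bar A$ are disjoint and solid. A class in $\bar A$ of size at least $h$ is adjacent to fewer than $h$ of these interiors.*

*Proof.* Apply Theorem 3.2 and let $\bar A$ be the union of the classes meeting $A$. Closed branch sets that avoid $A$ also avoid $\bar A$. Now use Lemma A.1. A class violating the last claim would give a $K_{h,h}$ minor. ∎

### A.2 Proofs of Lemmas 4.1–4.4

**Proof of Lemma 4.1.** (a) Lift each path at random. Start at a uniform vertex of its first class, and always move to a uniform neighbour in the next class. By equitability, the position in each class is uniform. So each vertex is used at most once in expectation. Integrality of flows gives the disjoint paths.

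For the second claim, let $I$ be the set of starts and $(A,B)$ a separation. We may assume that $B$ contains at least half of the common last class. Each lift starting in $I\cap A$ meets $A\cap B$ with probability at least $1/2$. Hence $|I\cap A|\le2|A\cap B|$.

(b) Project the paths to an integral flow in $Q$, cancel directed cycles, and decompose the flow into paths. Apply (a) and take a topological order. ∎

**Proof of Lemma 4.2.** (a) Every component of the preimage of a subtree meets all classes of that subtree. So we may assume that the preimage of $T$ is connected.

Let $T_0$ be a minimal subtree with connected preimage. It has at least two classes; let $x$ be a leaf. Contract the components of the preimage of $T_0-x$, of which there are at least two. Together with $x$ they form a connected bipartite graph with at least two vertices on each side.

A spanning tree of this graph is not a star, so it contains a path with three edges. Deleting the middle edge partitions the preimage of $T_0$ into two connected sets, each meeting every class of $T_0$.

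Extend this partition along the remaining edges $yz$ of $T$. Suppose $y$ is divided into nonempty parts $y_+,y_-$. Their neighbourhoods in $z$ are nonempty and cover $z$, and $|z|\ge2$. So $z$ can be divided into nonempty parts $z_\pm\subseteq N(y_\pm)$.

(b) Assume $T$ has an edge, and put $M=2h^2$. Call a class *key* if its degree in $T$ is not 2. The key classes divide $T$ into fewer than $2h$ segments. Given $j<h$ disjoint lifts of $T$, we construct $j+1$.

Over a segment from $y$ to $z$, the uniform flow of value $M$ respects unit vertex capacities. Its difference from the $j$ existing paths contains augmenting paths of total value $M-j$. Call $u\in y$ and $v\in z$ *partners* if an augmenting path joins them. After division by $M$, the partner pairs carry a measure of mass $1-j/M$ whose marginals are at most uniform.

Hence, if a fraction $\beta$ of $z$ is excluded, at most a fraction $\beta+j/M$ of $y$ has no remaining partner. Work from the leaves towards a key root, excluding vertices that lack a partner over some child segment. The fraction excluded at the root is less than $2h\cdot h/M=1$.

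We can therefore pick one vertex in each key class so that the ends of every segment are partners. Augmenting over all segments gives $j+1$ disjoint lifts. ∎

**Proof of Lemma 4.3.** Take $k$-subgrids $\Gamma_1,\dots,\Gamma_{2k}$ along the diagonal, below the first $k$ rows. For each $i$, contract the first-row branch sets of $\Gamma_i$, delete its other branch sets, and test for the paths by Menger's theorem.

Suppose every test fails. Let $Y_i$ be the uncontracted vertices of a separator of size below $k$. One of the top $k$ rows avoids this separator, and so does one column leading down from it to $\Gamma_i$. So $T$ cannot reach that row in $G-\Gamma_i-Y_i$.

Say that $i$ *spares* $j\ne i$ if $Y_i$ avoids all rows through $\Gamma_j$. In that case $\Gamma_j$ is connected to the intact top row, so $T$ cannot reach $\Gamma_j$ in $G-\Gamma_i-Y_i$. Each $i$ fails to spare at most $k-1$ indices. Since $2k(k-1)<\binom{2k}{2}$, some $i$ and $j$ spare each other.

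A path from $T$ avoiding $Y_i\cup Y_j$ then has no first vertex in $\Gamma_i\cup\Gamma_j$. But some row through $\Gamma_j$ avoids $Y_i\cup Y_j$, and $T$ reaches it because $T$ is $2k$-attached. This is a contradiction. ∎

**Proof of Lemma 4.4.** Let $K$ be the interior, and let $D'$ be the set reachable from $z$ by free paths within $K$. It is closed, and its classes are connected in $Q$. Each neighbour of $D'$ in $G^\circ$ is a fixed vertex or a contracted closed set. By Lemma 4.2(a), $D'$ contains two disjoint connected sets, each adjacent to all these neighbours.

Four disjoint paths in $G^\circ-D'$ from these neighbours to the corners would therefore contradict flatness. So a set $Y$ of at most three vertices outside $D'$ separates $D'$ from the corners in $G^\circ$.

Every row or column avoiding $Y$ reaches a corner in $G^\circ-Y$. Indeed, the boundary cycle divides into four disjoint sides with one corner each. One side avoids $Y$, and it meets an intact row or column.

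Suppose a path from $D'$ to $\partial\Gamma$ avoids $Y\cap K$. Extend it within $D'$ so that it starts in $z$. By Lemma A.1(a), before reaching $\partial\Gamma$ it meets four inner rows or four inner columns. One of them avoids $Y$, a contradiction.

So $Y\cap K$ separates $D'$ from $\partial\Gamma$. In particular $D'$ has no neighbour in $\partial\Gamma$, and $D'=D$. ∎

### A.3 Proofs of Lemmas 4.5 and 4.6

A *transaction* in a bordered pair $(F,X)$ is a family of disjoint paths in $F$ from an initial segment of $X$ to the rest of $X$.

**Lemma A.3.** *Every transaction of size $\mathrm{poly}(h,r)$ contains paths $P_1,\dots,P_r$, with $P_i$ running from $s_i$ to $t_i$, that avoid a set $A$ of at most $\alpha$ vertices and satisfy the following.*

*For $p<q$, let $\Sigma_{pq}$ be induced by $P_p$, $P_q$ and the components of $F-A-P_p-P_q$ containing some $P_i$ with $p<i<q$. Then $\Sigma_{pq}$ has no* cross: *no disjoint paths from $s_i$ to $t_{j'}$ and from $s_j$ to $t_{i'}$ with $i<j$ and $i'<j'$ in $[p,q]$.*

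*Proof.* Let $g=\mathrm{poly}(h,r)$ be large. By the Erdős–Szekeres theorem, keep $g^2$ paths whose ends are ordered monotonically. Cut the added grid of $F^+$ between the two parts of $X$. After contractions, we have two $g^2\times g^2$ grid graphs whose first rows are joined, in order, by these paths.

Divide the paths into $g$ consecutive blocks of size $g$. Join successive blocks by nested U-turns below the first rows, alternating between the two grid graphs. This gives $g$ disjoint long paths, each passing through every block.

These long paths are the columns of a grid with two rows per block. A branch set in the first of the two rows is a transaction path together with the first-row vertex preceding it. A branch set in the second is the next first-row vertex together with the following U-turn. So $F$ meets this grid only in odd rows.

By Theorem 3.2, take a flat subgrid of order $\max(r+2,4)$, and let $A$ be the part of the deleted set lying in $F$. Let $P_1,\dots,P_r$ be the paths in consecutive inner branch sets of one inner odd row.

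By Lemma A.1(a), $\Sigma_{pq}$ meets the subgrid only in $P_p,\dots,P_q$. A cross in $\Sigma_{pq}$ would extend along the columns, and then the top and bottom rows, to disjoint paths between opposite corners. ∎

We also use a simple fact. Two disjoint subsets of a linear order have subsets, each of at least half the size, one of which entirely precedes the other.

**Proof of Lemma 4.5(a).** Suppose the grid has no singleton class. Apply Lemma 4.3 in $Q$ to obtain many disjoint paths from $X$ to the first row of a subgrid. Divide them into two halves by the order of $X$. Keep half of each half, so that one group ends entirely to the left of the other.

Join the two groups by nested U-shaped paths that first run straight down through $\alpha+1$ rows. Lifting gives a transaction in $F$ whose paths share no class.

Apply Lemma A.3 with $r=\alpha+6$. Keep six paths that visit no class meeting $A$, and let $P_p,P_q$ be those with the least and greatest index. One of the first $\alpha+1$ rows has no class meeting $A$. Order the six paths by where their left legs cross this row. Two consecutive ones, $P_i$ and $P_j$, differ from $P_p$ and $P_q$.

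The row contains a path $R$ of $Q$ between the projections of $P_i$ and $P_j$. It meets them only at its ends and avoids the projections of $P_p$ and $P_q$. Lemma 4.2(a) gives disjoint connected sets $V_+,V_-$ above $R$.

Deleting the ends of $R$ cuts the projections of $P_i$ and $P_j$ into four pieces. Their preimages are disjoint and solid, and each is adjacent to both $V_+$ and $V_-$. Join $s_i$ to $t_j$ through $V_+$, and $s_j$ to $t_i$ through $V_-$. This is a cross in $\Sigma_{pq}$, a contradiction. ∎

**Proof of Lemma 4.5(b).** Suppose not. By (L3), fewer than $m$ classes separate two disjoint subsets of $X$, each of size at least $|X|/3-m$. Passing to halves, we may assume one precedes the other. By (L1) and Lemma 4.1(b), a large increasing transaction joins them. Apply Lemma A.3 with $r=m+3\alpha+2$.

*Claim.* Let $p<i<j<q$. Suppose $P_i$ or $P_j$ shares a class with another of these four paths, and let $z$ be the earliest such class. Then one of the four visits, before $z$, a class meeting $A$.

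Suppose the claim fails. By symmetry, assume $P_i$ meets $z$. If $P_x$ meets $z$, write $u_x$ for its vertex there. If $P_x$ and $P_y$ both meet $z$, let $L_{xy}$ be a lift of the projection of $P_x$ up to $z$, chosen to end at $u_y$. It starts at the fixed vertex $s_x$ and avoids $A$.

Before $z$, neither $P_i$ nor $P_j$ shares a class with any other of the four paths. Classes before $z$ also differ from classes after $z$. These two facts give the disjointness in the following cases.

1. *$P_j$ meets $z$.* Continue $L_{ij}$ along $P_j$, and $L_{ji}$ along $P_i$. These paths form a cross.
2. *$P_q$ meets $z$ and $P_j$ does not.* Continue $L_{iq}$ along $P_q$. This path forms a cross with $P_j$.
3. *Only $P_p$ and $P_i$ meet $z$.* Follow $L_{pi}$ backwards from $u_i$ until it first meets $P_p\cup P_q$. Follow that path back to its start, and append the part of $P_i$ after $u_i$. If the result starts at $s_q$, it forms a cross with $P_j$. If it starts at $s_p$, it forms a cross with $L_{ip}$ continued along $P_p$.

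Each cross lies in $\Sigma_{pq}$, which proves the claim.

By the claim, no four paths have the same first class meeting $A$. So at least $m+2$ paths visit no such class. Apply the claim again, with the outermost two of these as $P_p,P_q$. The others share no class, which gives $m$ disjoint paths in $Q$ across the separator. This is a contradiction. ∎

**Proof of Lemma 4.6.**

*Step 1: for some $c=\mathrm{poly}(h)$, no class $y$ is joined to $X$ by $c$ disjoint paths.*

Suppose otherwise, and take the paths to be increasing. Replace $X$ by their starts, and $F$ by the preimage of the union of their projections. By Lemma 4.1(a), $X$ is 2-linked. Coarsening gives a large solid grid in $F$.

Apply Lemma A.2 in $F^+$, with windows of order 9. Discard each window whose interior is adjacent to $\bar A$ or meets $X\cup y$. Only $O(h\alpha)$ windows are discarded:

- A class in $\bar A$ of size at least $h$ is adjacent to fewer than $h$ interiors. A smaller class lies on fewer than $h$ paths, or in the added grid, so it has at most $2h$ neighbours in the quotient.
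- The class $y$ meets at most one interior.
- All but $\alpha$ vertices of $X$ are connected to each other through the added grid while avoiding $\bar A$. So $X$ meets at most $\alpha+1$ interiors.

Take a remaining window. Its deep branch set is adjacent to four others, so it contains a class $z$ of degree at least 3 in the quotient of $F$. Hence two of the paths visit $z$, and $z$ is not a singleton.

Both paths start and end outside the interior, which they can leave only through the window's boundary. This gives four paths from $z$ to the boundary that are disjoint outside $z$, contradicting Lemma 4.4.

*Step 2.* Let $Z$ violate the lemma, with disjoint paths $R_v$ from each $v\in Z$ to $X$. For any $j$ classes, Step 1 and Menger's theorem give a set $Y$ of at most $cj$ vertices meeting all paths from $X$ to these classes. So at most $cj$ paths $R_v$ meet them. In particular, each class has at most $c$ vertices of $Z$. Keep one vertex of $Z$ per class.

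The classes of $Z$ are $2c$-linked in the subgraph $Q'$ of $Q$ on the non-singleton classes. Otherwise some separation of order $j$ has more than $2cj$ of them on both sides. By (L1), more than $2cj$ disjoint free paths join the corresponding vertices, and each meets a separating class. One of these paths avoids $Y$ and starts at a vertex $v$ for which $R_v$ avoids $Y$. This contradicts the choice of $Y$.

For large $b_0$, the graph $Q'$ therefore has a $(c+1)n_0$-grid rooted at the classes of $Z$. Deleting $j<n_0$ classes destroys at most $j$ columns and at most $cj$ paths $R_v$. So $X$ is $n_0$-attached in $Q$ to this grid and to its $n_0$-subgrids. This contradicts Lemma 4.5(a). ∎

### A.4 Proof of Theorem 4.7

Put
$$k=b_0+1,\quad \mu=\max(2k,h\alpha+4),\quad b=2\mu,\quad n_1=2k^2+k+8+2\mu .$$
Choose $r\ge4\mu$ so that Lemma A.2 gives more than $\alpha(h\alpha+1)$ windows of order $n_1$ in a solid $r$-grid. Then choose $m$ large enough for Step 2, and $w_0$ large enough for Step 1. All these numbers are polynomial in $h$.

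**Step 1: the first roots.** Refine with roots $W$. Call a class *small* if its size is below $L=\max(m,2h^2)$, and *large* otherwise. Obtain $Q^*$ from $Q$ by contracting each component of large classes to one node. A small class has its size as capacity, and the other nodes have infinite capacity.

Let $I,J\subseteq W$ be disjoint and of equal size. Since $W$ is 1-linked, $Q^*$ has an integral $I$–$J$ flow of value $|I|$. For each such pair, compute an acyclic flow, a path decomposition and a topological order.

*Case 1: in one of these flows, a node $z$ lies on at least $hm$ paths.* Keep $hm$ of them. We claim that some earlier node $z'$ lies on $m$ of these.

Otherwise, Menger's theorem gives $h$ paths from $I$ to $z$ that are disjoint outside $z$. With $z$ removed, they lie below $h$ disjoint solid sets. If $z$ is a small class, it has at least $h$ vertices, each adjacent to all these sets. If $z$ is a component of large classes, apply Lemma 4.2(b) to a minimal subtree of it adjacent to all these sets. Either way we get a $K_{h,h}$ minor. This proves the claim.

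Keep $m$ paths through both $z'$ and $z$. Let $U_1$ be the set of vertices in nodes earlier than $z$, and let $U_2$ be the rest. The initial parts of the paths can be led to one class of $z'$, since $m\le L$. By Lemma 4.1(a), their starts are 2-linked in $G[U_1]$. Using $z$ in the same way, their ends are 2-linked in $G[U_2]$.

*Case 2: otherwise.* Then $W$ is $(hm+1)$-linked in $Q^*$. Compute a $2m$-grid in $Q^*$ rooted at $W$. Let $U_1,U_2$ be the vertex sets above its left and right halves. Join the left roots to the right roots by $m$ nested paths. The roots of each half are 1-linked in that half. Disjoint paths lift, so they are also 1-linked in $G[U_i]$.

In both cases we have $m$ paths in $Q^*$, each passing from $U_1$ to $U_2$ exactly once. Each crossing edge has a small class as an end, because large nodes are pairwise non-adjacent. Let $X_1$ be the union of these small classes, so $|X_1|\le2mL$.

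Everything so far is computed from the ordered quotient and is equivariant. We branch over all orders of $X_1$, add it to the roots, and refine.

**Step 2: a solid grid.** Branch over $i\in\{1,2\}$ and $X'\subseteq X_1\cap U_i$. In the quotient of $G[U_i]$, run the algorithm for an $rn_0$-grid rooted at $X'$, and coarsen the result. Drop the branch unless it yields a solid $r$-grid $\Gamma$ within the time bound.

We show that some branch succeeds. Expand the $m$ paths of Step 1 to paths in $Q$. Lemma 4.1(a) gives $m$ disjoint paths in $G$ with the same sets of starts and ends. Each crosses from $U_1$ to $U_2$ once, along an edge with an end in $X_1$. By symmetry, assume that at least $m/2$ of these ends lie in $U_2$.

By (L2), these vertices are 3-linked in $G[U_2]$, and their predecessors are 3-linked in $G[U_1]$. So $G[U_1]$ has a large grid rooted at some of the predecessors. Let $X'$ consist of their successors. Then $(G[U_2],X')$ is bordered, and this branch succeeds by Lemma 4.5.

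In this branch, disjoint paths join $X'$ to $W$. Since $r\ge4\mu$, the set $W$ is $2\mu$-attached to $\Gamma$.

**Step 3: the remaining roots.** Consider each pair of subgrids $\Gamma'\subseteq\Gamma_0$ of $\Gamma$. In $G-\partial\Gamma'$, look for a minimum set of vertices outside $\Gamma_0$ separating the inner branch sets of $\Gamma'$ from $\Gamma_0-\Gamma'$. If its size is at most $h\alpha$, select the unique minimum separator closest to the inner branch sets.

Let $X_2$ be the union of the selected sets; it has size $\mathrm{poly}(h)$. For each order of $X_2$, output $X=(W,X_1,X_2)$. This family is equivariant and meets the stated bounds.

We claim that some subgrid $\Gamma'$ of order $n_1$ is flat in $G-A$ for a selected set $A$. Apply Lemma A.2 to $\Gamma$, using the partition from Step 2. Call a class in $\bar A$ *popular* if it is adjacent to more than $h\alpha+1$ window interiors. Popular classes have size below $h$.

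By the choice of $r$, some window $\Gamma'$ has an interior $K$ that is adjacent, within $\bar A$, only to popular classes. So $N(K)\cap\bar A$ is a separator of the required kind, of size at most $h\alpha$. Hence a set $A$ is selected for $\Gamma'\subseteq\Gamma_0$.

Each vertex of $N(K)\cap\bar A$ is adjacent to another window's interior that avoids $A$. So no such vertex lies in the interior of $\Gamma'$ in $G-A$. That interior is therefore contained in $K$, which proves the claim.

**Step 4: the successful branch is good.** Refine with all the roots $X$. The grid $\Gamma'$ remains solid, and the vertices of $A$ are now fixed. Suppose $Z$ is 1-linked in $G-S(X)$ and joined to $W$ by $b$ disjoint paths. Then $Z$ lies in one component $C$ of $G-S(X)$.

First, $Z$ is $\mu$-attached to $\Gamma$. Let $|Y|<\mu$, and let $B$ be the component of $G-Y$ containing the intact rows. We have $|B\cap W|>|Y|$, since otherwise $Y\cup(B\cap W)$ contradicts the attachment of $W$. As $W$ is 1-linked, at most $|Y|$ of its vertices lie outside $B$. So one of the $2\mu$ paths avoids $Y$ and ends in $B$.

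Second, $C$ meets no deep branch set of $\Gamma'$. Otherwise, by Lemma 4.4 in $G-A$, at most $h\alpha+3<\mu$ vertices would separate $Z$ from $\partial\Gamma'$.

Apply Lemma 4.3 to $Z$ and the deep part of $\Gamma'$. In the resulting $k$-subgrid, contract the first-row branch sets and delete the others. The remaining graph is bordered at the first $b_0$ contracted vertices, because the deleted rows supply the added grid.

The component $C$ is unchanged, and $b_0$ disjoint paths join $Z$ to these vertices. Their starts contradict Lemma 4.6. ∎

### A.5 Proofs of Lemmas 5.1–5.3

**Proof of Lemma 5.1.** We use orbit and stabiliser computations, which take polynomial time (Seress, 2003).

For Choose, keep the certificates with the least code and take the smallest coset containing them.

For Split, label $T$ first. Sort the components by their codes and by the positions of their neighbours in $N(C)\cup T$. Take all concatenations of their labellings, allowing ties in every order.

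For Restrict, let $C'\supseteq C$ be the given superset. Keep the labellings that lexicographically minimise the labels of the ordered set $N(C)\cap C'$. The remaining group fixes this set pointwise, so it permutes the components of $G[C'\setminus N(C)]$. One of these is $C$, and its orbit has size at most $n$. Keep the labellings that minimise the label set of $C$. Restrict them to $C$ and renumber in order. ∎

**Proof of Lemma 5.2.** Call the graph $F$. Form $F^*$ by also joining any two vertices that have $\ell$ internally disjoint paths between them. A *small clique* is a clique of $F^*$ with at most $\rho$ vertices, possibly empty. Deleting at most $\rho$ vertices leaves the same components in $F$ and $F^*$.

*Atoms.* Split $F^*$ recursively along small clique separators, and discard bags contained in others. This takes polynomial time, since clique minimal separators can be listed in polynomial time (Leimer, 1993). The result is a tree decomposition with at most $n$ bags, in which adjacent bags meet in small cliques.

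The bags are exactly the maximal sets in which no two vertices are separated by a small clique. So the set of bags is equivariant. We call them *atoms*. For an atom $K$, the neighbourhood of each component of $F-K$ is a small clique.

An atom $K$ that is a clique of $F^*$ has at most $\ell$ vertices. To see this, let $H$ be $F[K]$ with each such neighbourhood made complete. Contract each component of $F-K$ that has neighbours into a random neighbour. Each edge of $H$ appears in this minor with probability at least $1/\rho$. So some vertex $v$ has at most $\rho d<\ell$ neighbours in $H$. These would separate $v$ in $F$ from any further vertex of $K$, so there is none.

*Outer loop.* Let $\mathcal F$ consist of the components of $F$ and of all graphs $F-K$. We certify its members in order of size.

Each $C_0\in\mathcal F$ has an atom $K$ with $N(C_0)\subsetneq K\subseteq N[C_0]$. If $C_0$ is a component of $F-K'$, take the bag meeting $C_0$ that is nearest to $K'$. If it is a component of $F$, take any bag meeting it.

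A *seed* $R$ of $K$ is $K$ itself if $K$ is a clique of $F^*$, and otherwise any pair in $K$ that is non-adjacent in $F^*$. We try every such $K$ and $R$, and apply Choose at the end.

Split $C_0$ at $R\cap C_0$. Treat each resulting territory $C$, with $W=N(C)$, by the first applicable rule, and recurse.

**Rule 0: $C\cap K=\emptyset$.** Then $C$ lies in a component of $F-K$ that is smaller than $C_0$. Apply Restrict to its certificates, and then Choose.

**Rule 1: $|W|\le\rho$.** The set $W$ is not a clique of $F^*$. Otherwise $K\subseteq C\cup W$, so $R\subseteq W$ and hence $R=K$, contradicting $C\cap K\ne\emptyset$.

For each ordered pair $u,v\in W$ that is non-adjacent in $F^*$, take the minimum $u$–$v$ separator in $F$ closest to $u$. It has fewer than $\ell$ vertices and meets $C$. Split $C$ at its intersection with the union of these separators. The new territories have at most $\omega$ neighbours.

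**Rule 2: $W$ is not 1-linked.** Consider all $I,J\subseteq W$ with $|I|=|J|$ that are joined by fewer than $|I|$ disjoint paths. List the minimum $I$–$J$ separator closest to $I$ for each. The list is nonempty, and every member meets $C$.

We claim that, after deleting any subfamily of the list from $C$, each component $D$ has at most $|W|$ neighbours. Give a separation the cost
$$\kappa(A,B)=|A\cap B|+|W\setminus A|.$$
Counting vertices gives
$$\kappa(A\cup A',B\cap B')+\kappa(A\cap A',B\cup B')=\kappa(A,B)+\kappa(A',B').$$

Let $(A',B')$ be a separation given by a deleted separator, with $D\subseteq B'\setminus A'$. By symmetry, say $I\subseteq A'$ and $J\subseteq B'$. The separator of $(A\cap A',B\cup B')$, together with $I\setminus A$, separates $I$ from $J$. By minimality, $\kappa(A\cap A',B\cup B')\ge\kappa(A',B')$. So replacing $(A,B)$ by $(A\cup A',B\cap B')$ never raises the cost.

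Start from $(\emptyset,V)$, of cost $|W|$, and do this for every deleted separator. At the end $N(D)\subseteq(A\cap B)\cup(W\setminus A)$, which proves the claim.

Recurse only on the components left after deleting the whole list. The intermediate components have their neighbours in a common set of size $2^{O(\omega)}$, so there are at most $2^{O(\omega^2)}n$ of them. Certify each one, with memoisation, by splitting at every listed separator that meets it and applying Choose.

**Rule 3: otherwise.** Then $C$ is hard. Use its reduction.

For fixed $C_0,K,R$, each recursive call passes to disjoint proper subsets. So the rules are applied to at most $2n$ territories. There are $n^{O(1)}$ triples $(C_0,K,R)$. Every selection is either equivariant or tried in all possible ways, and none depends on a certificate. ∎

**Proof of Lemma 5.3.** Let $C$ be hard in $G$, and let $W=N(C)$.

*Sides.* Let $Z\subseteq C$ be 1-linked in $G$, with $\rho<|Z|\le\omega$ and fewer than $b$ disjoint paths to $W$. A *$Z$-side* is a subset of $V\setminus W$ containing more than half of $Z$. Among the $Z$-sides with fewest neighbours, let $B(Z)$ be inclusion-minimal.

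By Menger's theorem, $|N(B(Z))|<b$. By (L3), one component of $B(Z)$ is already a $Z$-side, so $B(Z)$ is connected. It is therefore a proper subset of $C$.

If $|N(U)|<b$, linkedness shows that either $|Z\setminus U|<b$ or $|Z\cap N[U]|<b$. We use this to show that any two sets $B=B(Z)$ and $B'=B(Z')$ are nested or disjoint.

- Suppose $B'$ is a $Z$-side. Then $B\cap B'$ is a $Z$-side, and $B\cup B'$ is a $Z'$-side. Since
$$|N(B\cap B')|+|N(B\cup B')|\le|N(B)|+|N(B')|,$$
both are optimal, and minimality gives $B\subseteq B'$. The case where $B$ is a $Z'$-side is symmetric.
- Otherwise $B\setminus N[B']$ is a $Z$-side, and $B'\setminus N[B]$ is a $Z'$-side. Since
$$|N(B\setminus N[B'])|+|N(B'\setminus N[B])|\le|N(B)|+|N(B')|,$$
minimality gives $B\cap N[B']=\emptyset$.

Taking $Z=Z'$ shows that $B(Z)$ is unique. It can be computed with one minimum cut for each subset of $Z$.

*The reduction.* For every order of $W$, compute the tuples of Theorem 4.7. For each tuple $X$, let $F_X=G[C\setminus S(X)]$. Colour each vertex of $F_X$ by its input colour and the positions of its neighbours in the ordered set $S(X)$.

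Run the decomposition of Lemma 5.2 on $F_X$, at first without computing certificates. Suppose it requests a reduction of a hard territory $D$, whose neighbourhood in $F_X$ is $Z$. If $b$ disjoint paths join $Z$ to $W$ in $G$, discard $X$. A good tuple is never discarded.

Otherwise, record $B=B(Z)$ and split $D$ at $D\cap N_G(B)$. Set aside the components inside $B$. Each other component has its $F_X$-neighbours in $N_G(B)\cup(Z\setminus B)$, a set of size below $2b<|Z|$. So these components are proper subsets of $D$, and we return them as the requested family.

The reduction of $C$ consists of the maximal sets recorded over all surviving tuples. They are pairwise disjoint proper subsets of $C$, each with fewer than $b$ neighbours.

Once they are certified, Restrict and Choose certify in $F_X$ every component that was set aside. Here the neighbours in $S(X)$ keep their given order. Lemma 5.2 then certifies the components of each surviving $F_X$. Split at the ordered set $C\cap S(X)$ gives a certificate for $C$. Finally, for each order of $W$, apply Choose over its surviving tuples.

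The calls to Lemma 5.2 in this proof do not invoke Lemma 5.3 again. The total time is therefore $2^{\mathrm{poly}(h)}n^{O(1)}$, and every step is equivariant. ∎
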